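# The Minimax Rates of Differentiable Learning Under Triage

Claude

*Autonomous unpublished manuscript*

## Abstract

A triage policy decides, for each instance, whether a model or a human expert makes the prediction. Learning it is a classification problem, so one expects slow rates unless one assumes a margin condition, *i.e.*, that the model and the experts are seldom nearly tied. We show that, if the loss is smooth and the experts are imperfect, this assumption is unnecessary because training under triage creates the margin. Tuning the output bias of the model is enough. We then determine the minimax generalization error of learning under triage. For a loss with smoothness exponent $q\in[1,2]$ and $\beta$-Hölder conditional losses in dimension $d$, the triage policy contributes $n^{-q\beta/(2\beta+d)}$. For the squared and cross-entropy losses, this is the square of the usual rate for fitting a policy to a fixed model. Without any regularity in the features, but with $k$ annotations per instance, the corresponding term for learning the model is $(k\min\{k,\log n\})^{-q/2}$. Both rates come with matching lower bounds.

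## 1 Introduction

A growing literature studies predictive models that share their workload with human experts (Madras et al., 2018; Raghu et al., 2019; De et al., 2020; Mozannar and Sontag, 2020). In the formulation of Okati, De and Gomez-Rodriguez (2021), the model comes from a hypothesis class, the triage policy is an arbitrary function, and the experts receive at most a fraction $b$ of the instances. Okati et al. show that the optimal policy thresholds the difference between the conditional losses of the model and the experts. They leave two statistical questions open: how to estimate this policy with guarantees, and how well the learned system generalizes.

Existing work offers two kinds of answers. The first applies uniform convergence over a class of models and a class of policies, and pays the square root of the complexity of each (Mozannar and Sontag, 2020; Charusaie et al., 2022). The second estimates the conditional losses and plugs them into the optimal rule (Herbei and Wegkamp, 2006; Denis et al., 2020; Charusaie and Samadi, 2024). An estimation error $\delta$ then causes an excess loss of order $\delta$. In classification this is unavoidable (Yang, 1999) unless one assumes a margin condition (Mammen and Tsybakov, 1999; Audibert and Tsybakov, 2007).

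Under triage, however, the classification problem depends on the model, which is itself optimized. Suppose many instances are nearly tied, and shift the model's output by $\pm s$. On a tied instance, one sign gains order $s$, and the other loses nothing because the expert takes over. On the remaining instances, the two signs cost only order $s^2$ on average. Hence an optimal model cannot have many near-ties.

**Our contributions.** Let $q\in[1,2]$ be the smoothness exponent of the loss. It is $2$ for the squared and cross-entropy losses and $1$ for the absolute loss. We prove the following.

- **I.** Every model can be shifted by a constant, at no cost, so that its triage problem satisfies a margin condition with exponent $q-1$. A model that no shift improves satisfies it already.
- **II.** For $\beta$-Hölder conditional losses and a model class with covering number $N$, the minimax excess loss is of order $n^{-q\beta/(2\beta+d)}+\sqrt{(\log N)/n}$, for every budget $b>0$ and $\log n\le\log N\le n$. The first term deteriorates to $n^{-\beta/(2\beta+d)}$ if the bias is frozen. Under a binding budget, attaining the rate may require randomizing between two models, and two always suffice.
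- **III.** With no regularity in the features and $k$ annotations per instance, the first term for learning the model becomes $(k\min\{k,\log n\})^{-q/2}$. The empirical objective of Okati et al. attains $k^{-q/2}$, and no better.

In particular, if $q=2$ and $\beta\ge d/2$, an unrestricted triage policy adds nothing to the order of the worst-case error of choosing the model.

**Further related work.** That optimal choices avoid concave kinks is known in qualitative form in economics (Clausen and Strub, 2020) and in quantization (Graf and Luschgy, 2000), where margin conditions are assumed in order to obtain fast rates (Levrard, 2013). In physics, stability arguments similarly bound the density of nearly unstable sites in a glass (Müller and Wyart, 2015). Bousquet and Zhivotovskiy (2021) obtain margin-free fast rates by a different mechanism, comparing an abstaining classifier with classifiers that cannot abstain. Our benchmark uses its own optimal triage policy.

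The problem in III is a conditional stochastic optimization problem. For these, the general bound on the bias is $k^{-1/2}$ (Hu et al., 2020), and improvements assume a smooth outer function or a margin condition (Giles and Goda, 2019). Our use of polynomial approximation and moment matching follows Lepski et al. (1999) and Cai and Low (2011). The scale $(k\min\{k,\log n\})^{-1/2}$ also appears in Vinayak et al. (2019).

## 2 Statistical Learning under Triage

Let $(x,y,h)\sim P$ consist of a feature, a label and an expert prediction. A model $m$ maps features to $\mathbb R^J$, so its output can be a prediction or a vector of logits. A policy $\pi$ maps features to $\{0,1\}$, where $1$ means deferring. Given a class $\mathcal M$ of models with values in $[-R,R]^J$, define

$$L(\pi,m)=\mathbb E\big[(1-\pi(x))\,\ell(m(x),y)+\pi(x)\,\ell(h,y)\big],\qquad B(\pi)=\mathbb E[\pi(x)],$$

$$\mathrm{OPT}_b=\inf\{L(\pi,m): m\in\mathcal M,\ B(\pi)\le b\}.$$

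The learner may return a *shifted* model $m+s$, with $m\in\mathcal M$ and $s\in[-1,1]^J$. For an architecture with an output bias, this only changes the bias. All outputs thus lie in $U=[-R-1,R+1]^J$.

A *system* $Q$ is a distribution over pairs of a policy and a shifted model, and $L(Q)$ and $B(Q)$ are the corresponding averages. One can draw a fresh pair for each instance. Alternatively, one can draw a single pair and meet the budget in expectation.

**Assumption 1 (smooth loss).** There are $q\in[1,2]$ and an integer $\Lambda\ge1$ such that $\ell(h,y)\in[0,\Lambda]$ and $\ell(u,y)\in[0,\Lambda]$ for $u\in U$. Moreover, $\ell(\cdot,y)$ is convex, with a subgradient satisfying $\|\nabla\ell(u,y)\|_1\le\Lambda$ and

$$\ell(u+v,y)\le \ell(u,y)+\nabla\ell(u,y)\cdot v+\Lambda\|v\|_2^q\qquad\text{for } u,u+v\in U.$$

We write

$$A(u,x)=\mathbb E[\ell(u,y)\mid x],\quad A^*(x)=\min_{u\in U}A(u,x),\quad H(x)=\mathbb E[\ell(h,y)\mid x],\quad \Delta(u,x)=A(u,x)-H(x).$$

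**Assumption 2 (imperfect experts).** For some $\gamma\in(0,1]$, $H(x)\ge A^*(x)+\gamma$ almost surely.

This assumption compares the experts with the Bayes prediction, and places no restriction on their ties with the models in $\mathcal M$. In Okati et al., $h$ and $y$ are independent given $x$. For the squared loss with labels in $U$, this gives $H(x)-A^*(x)\ge\mathrm{Var}(h\mid x)$, so it suffices that expert disagreement is bounded below. A positive fee per deferral, added to the expert loss, also suffices.

Let $n\ge4$ be the sample size, let $\mathcal M_n\subseteq\mathcal M$ be a $1/n$-net in the supremum norm, and put

$$N=|\mathcal M_n|,\qquad \varepsilon_n=\sqrt{\log(nN)/n}.$$

For models that are Lipschitz in $p$ bounded parameters, $\log N=O(p\log n)$. Let $\mathcal M_n^+$ contain all shifts of $\mathcal M_n$ by vectors in $([-1,1]\cap n^{-1}\mathbb Z)^J$. The positive constants $C,c$ may change between lines. They depend only on the parameters in the assumptions and, in lower bounds, on $b$.

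## 3 On the Interplay Between Differentiability and Triage

If each deferral has a price $t\ge0$, the best achievable cost with a model $m$ is

$$F_t(m)=\min_\pi\,[L(\pi,m)+tB(\pi)]=\mathbb E\min\{A(m(x),x),\,H(x)+t\}.$$

The minimum is attained by the threshold rule of Okati et al., which defers when

$$D_{m,t}(x)=\Delta(m(x),x)-t$$

is positive. The following proposition shows that near-ties contribute negative curvature to $F_t$. Proofs are in Appendix A.

**Proposition 1.** *Let Assumption 1 hold, let $v\in\mathbb R^J$ be such that $m$ and $m\pm v$ take values in $U$, and let $g(x)=\mathbb E[\nabla\ell(m(x),y)\mid x]$. Then*

$$\mathbb E\big(|g(x)\cdot v|-|D_{m,t}(x)|\big)_+\le 2\Lambda\|v\|_2^q+2F_t(m)-F_t(m+v)-F_t(m-v).$$

At a minimum, the last three terms sum to at most zero. Moreover, a model tied with an imperfect expert is not Bayes optimal at that instance, so $g(x)$ cannot vanish there. This leads to our structural result.

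**Theorem 2.** *Let Assumption 1 hold. For every $P$, $m\in\mathcal M$ and $t\ge0$, there is $s\in[-\frac12,\frac12]^J$ such that $F_t(m+s)\le F_t(m)$ and, for all $\tau>0$ and $\gamma\in(0,1]$,*

$$P\big(|D_{m+s,t}(x)|\le\tau\big)\le C_0\,\gamma^{-q}\tau^{q-1}+P\big(|H(x)+t-A^*(x)|<\gamma\big),$$

*where $C_0$ depends only on $\Lambda,R,J$. If no shift lowers $F_t(m)$, one can take $s=0$. Under Assumption 2, the last term is zero for the $\gamma$ of that assumption.*

The bound does not depend on the feature space or on the complexity of $\mathcal M$. It also applies to experts with side information, for whom the remaining term involves only ties with the Bayes prediction.

## 4 How To Learn Under Triage at the Optimal Rate

The good shift depends on $P$, and the right price depends on $b$. We therefore build a plug-in policy for each shift and price, and choose among them on held-out data. As in Agarwal et al. (2018), we meet the constraint by randomizing.

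> **Algorithm 1.**
> 1. On the first $\lfloor n/2\rfloor$ samples, regress $\ell(u,y)-\ell(h,y)$ on $x$ to obtain $\hat\Delta(u,x)$.
> 2. Let $\mathcal C$ contain the pairs $(\pi_{m,t},m)$ and $(0,m)$, for $m\in\mathcal M_n^+$ and $t\in T=\{0,1/n,\dots,\Lambda\}$, where $\pi_{m,t}(x)=\mathbf 1\{\hat\Delta(m(x),x)>t\}$. Put $\zeta=\Lambda\sqrt{\log(4n|\mathcal C|)/n}$.
> 3. On the remaining samples, compute the empirical loss $\hat L$ and deferral rate $\hat B$ of every pair.
> 4. Return a vertex solution $\hat Q$ of the linear program that minimizes $\hat L(Q)$ over distributions on $\mathcal C$ subject to $\hat B(Q)\le b-2\zeta$. If $b=1$, omit the constraint. Otherwise, if $b<2\zeta$, return the empirically best pair $(0,m)$.

The output is supported on at most two pairs, and on one if $b=1$. The algorithm enumerates a net, so it is not efficient for large classes. With $\mathcal M=\{m\}$ and fixed $J$, it post-processes any trained model using polynomially many candidates.

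Call a function $(\beta,K)$-Hölder if its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $K$, and those of the top order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $K$. Let $\mathcal P_\beta$ contain the distributions such that:

- Assumption 2 holds;
- $x$ has a density on $[0,1]^d$ with values in $[1/\lambda,\lambda]$;
- $\Delta(u,\cdot)$ is $(\beta,K)$-Hölder for every $u\in U$.

The models themselves may be arbitrarily rough.

For $\mathcal P_\beta$, we implement step 1 as follows. Split $[0,1]^d$ into $G^d$ equal cells, with $G=\lceil n^{1/(2\beta+d)}\rceil$. In each cell, fit a polynomial of degree $\lceil\beta\rceil-1$ by least squares to the first $n_0=\lfloor n/(8\lambda G^d)\rfloor$ samples in the cell. Use zero if there are too few samples or the fit is not unique.

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $b\in[0,1]$. Algorithm 1 satisfies $B(\hat Q)\le b$ with probability at least $1-1/n$, and $\mathbb EB(\hat Q)\le b$. Moreover:*

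*(i) For any regression method, with $\mathrm{MSE}=\max_{m\in\mathcal M_n^+}\mathbb E_x\big[(\hat\Delta(m(x),x)-\Delta(m(x),x))^2\big]$,*

$$\mathbb EL(\hat Q)-\mathrm{OPT}_b\le C\,\mathbb E\big[\mathrm{MSE}^{q/(q+1)}\big]+C\varepsilon_n.$$

*(ii) For $P\in\mathcal P_\beta$ and the piecewise polynomial fit,*

$$\mathbb EL(\hat Q)-\mathrm{OPT}_b\le C\,n^{-q\beta/(2\beta+d)}+C\varepsilon_n.$$

The proof gives the same bounds against the best randomized system over $\mathcal M$ that meets the budget.

Our lower bounds use the *power setting*: $J=R=1$, $\ell(u,y)=|u-y|^q$, $|y|\le1$, $|h|\le3$, $\gamma\le1/4$, $\lambda\ge2$, and $K$ larger than a constant depending on $q,\beta,d$. Assumption 1 then holds with $\Lambda=16$. In all lower bounds, the learner may use arbitrary real shifts.

**Theorem 4.** *In the power setting, fix $b\in(0,1]$. For all large $n$ and all integers $1\le p\le n$, there is a class of at most $2^p$ models such that every learner, even one that ignores the budget, satisfies*

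$$\sup_{P\in\mathcal P_\beta}\big[\mathbb EL(\hat Q)-\mathrm{OPT}_b\big]\ge c\big(n^{-q\beta/(2\beta+d)}+\sqrt{p/n}\big).$$

Thus the smoothness of the loss determines the exponent, and the improvement disappears at $q=1$. The other ingredients are also necessary.

**Proposition 5.** *In the power setting, let $\mathcal M=\{0\}$ and fix a sufficiently small $b>0$. For large $n$, the worst-case expected excess loss over $\mathcal P_\beta$ is at least $c\,n^{-\beta/(2\beta+d)}$ in each of the following cases:*

*(i) the learner cannot shift the model;*

*(ii) the learner returns one shifted model, and its policy must meet the budget with probability at least $1-1/n$;*

*(iii) Assumption 2 is removed from the definition of $\mathcal P_\beta$.*

In the instances for (i), the zero model is the best constant model under full automation. Training for full automation and adding triage afterwards can therefore lose in the rate of convergence, in addition to the suboptimality identified by Okati et al.

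## 5 How To Learn From Repeated Annotations

We now drop all regularity in $x$. The policy then cannot be learned at any uniform rate, but one can still seek the model that performs best under its optimal policy. This is the target of the first stage of the algorithm of Okati et al.

We take $b=1$, with any fee included in the expert loss, and write

$$\mathcal E(m)=F_0(m)-\inf_{m'\in\mathcal M}F_0(m').$$

Each of $n$ independent instances $x_i$ comes with $k$ independent draws $(y_{ij},h_{ij})$ from $P(\cdot\mid x_i)$. If the label is determined by the feature, this amounts to one label and $k$ expert predictions. Put $k_n=\min\{k,\log n\}$.

**Theorem 6.** *Let Assumptions 1 and 2 hold and let $\log N\le\sqrt n$. There is a learner returning $\hat m\in\mathcal M_n^+$ with*

$$\mathbb E\,\mathcal E(\hat m)\le C\big((k\,k_n)^{-q/2}+\varepsilon_n\big).$$

*Conversely, in the power setting, for all $n,k$ and integers $1\le p\le n$, there is a class of at most $2^p$ models on which every learner has worst-case expected excess at least $c\big((k\,k_n)^{-q/2}+\sqrt{p/n}\big)$.*

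Okati et al. instead average the annotations of each instance, which gives the objective

$$\hat F(m)=\frac1n\sum_{i=1}^n\min\Big\{\frac1k\sum_{j=1}^k\ell(m(x_i),y_{ij}),\ \frac1k\sum_{j=1}^k\ell(h_{ij},y_{ij})\Big\}.$$

This objective chooses between the model and the expert in hindsight, so its bias can be of order $k^{-1/2}$. For $q>1$, its global minimizers do better than that bias suggests.

**Proposition 7.** *Let Assumptions 1 and 2 hold, and suppose that $\mathcal E(m+s)\ge0$ for all $m\in\mathcal M$ and $s\in[-1,1]^J$. Every minimizer $\hat m$ of $\hat F$ over $\mathcal M$ satisfies*

$$\mathbb E\,\mathcal E(\hat m)\le C\big(k^{-q/2}+\varepsilon_n\big).$$

*For each $k$, there is such an instance in the power setting with $\liminf_{n}\mathbb E\,\mathcal E(\hat m)\ge c\,k^{-q/2}$.*

For the squared loss and sufficiently many instances, excess loss $\epsilon$ therefore requires $\Theta(\epsilon^{-1/2})$ annotations per instance, while the averaged objective requires $\Theta(\epsilon^{-1})$.

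## 6 Conclusions

We have shown that optimizing a model with a smooth loss removes the near-ties that make triage hard to learn, and we have derived the resulting minimax rates for single and repeated annotations.

Several questions remain. Our results concern models restricted to a hypothesis class, which is when imperfect experts are useful, and they do not address the cost of optimizing over that class. Proposition 5(ii) is a worst-case statement, and particular classes may allow a single model to do better under a binding budget. It would also be useful to find the exact rates for experts with side information, starting from the last term in Theorem 2.

## A Proofs

### Proof of Proposition 1

Write $D=D_{m,t}$, so that $F_t(m)=\mathbb E[H+t+\min\{D,0\}]$. Assumption 1 gives

$$F_t(m\pm v)\le\mathbb E\big[H+t+\min\{D\pm g\cdot v,0\}\big]+\Lambda\|v\|_2^q.$$

Add the two inequalities and use the identity

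$$\min\{D+z,0\}+\min\{D-z,0\}=2\min\{D,0\}-(|z|-|D|)_+.\qquad\square$$

### Proof of Theorem 2

Put $\kappa=\gamma/(4J(R+1))$. For $\tau>\kappa/4$, the claimed bound exceeds one if $C_0$ is large enough. Assume therefore that $\tau\le\kappa/4$, and put $r=2\tau/\kappa\le1/2$.

For any model $m'$ with values in $[-R-\frac12,R+\frac12]^J$, consider the event

$$E=\{|D_{m',t}|\le\tau,\ |H+t-A^*|\ge\gamma\}.$$

On $E$, we have $H+t-A^*\ge-D_{m',t}>-\gamma$, and hence $H+t-A^*\ge\gamma$. By convexity,

$$\gamma/2\le A(m'(x),x)-A^*(x)\le 2J(R+1)\|g(x)\|_\infty.$$

So some coordinate satisfies $r|g_i(x)|-|D_{m',t}(x)|\ge\tau$. Summing Proposition 1 over the directions $v=r\mathbf e_i$ gives

$$\tau P(E)\le\sum_{i=1}^J\big[2\Lambda r^q+2F_t(m')-F_t(m'+r\mathbf e_i)-F_t(m'-r\mathbf e_i)\big].\tag{1}$$

Let $s$ minimize the continuous function $F_t(m+s)+4\Lambda\|s\|_2^2$ on $[-1,1]^J$. If no shift lowers $F_t(m)$, then $s=0$. Since $0\le F_t\le\Lambda$, comparison with zero gives $\|s\|_2\le1/2$ and $F_t(m+s)\le F_t(m)$.

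For $m'=m+s$, comparison with $s\pm r\mathbf e_i$ bounds each summand in (1) by $2\Lambda r^q+8\Lambda r^2\le10\Lambda r^q$. Hence $P(E)\le10J\Lambda(2/\kappa)^q\tau^{q-1}$. $\square$

**Two consequences.** Let Assumption 2 hold. Apply Theorem 2 to a $1/n$-minimizer of $F_t$ over $\mathcal M$, and round the result to an element of $\mathcal M_n^+$ within distance $2/n$. Since the loss is $\Lambda$-Lipschitz, this gives a nonrandom $m_t\in\mathcal M_n^+$ such that, with $D_t=D_{m_t,t}$,

$$F_t(m_t)\le\inf_{\mathcal M}F_t+C/n,\qquad P(|D_t|\le\tau)\le C\tau^{q-1}\quad\text{for }\tau\ge1/n.\tag{2}$$

Splitting the range of $|D_t|$ at the points $2^i\delta$ then gives, for $\delta\ge1/n$,

$$\mathbb E\big[|D_t|(1+|D_t|/\delta)^{-5}\big]\le C\sum_{i\ge0}2^{-5i}(2^i\delta)^q\le C\delta^q.\tag{3}$$

### Proof of Theorem 3

*The budget.* Condition on the first half of the sample. By Hoeffding's inequality, with probability at least $1-1/n$, all the values $\hat L$ and $\hat B$ are within $\zeta$ of their means. When the constraint is imposed, this event implies $B(\hat Q)\le b-\zeta\le b-1/n$, which gives both budget claims. In the other cases they are immediate.

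*The selection step.* For $t\in T$, define

$$R_t=\mathbb E_x\big[|D_t|\,\mathbf 1\{|\hat\Delta(m_t(x),x)-\Delta(m_t(x),x)|\ge|D_t|\}\big].$$

The policy $\pi_{m_t,t}$ can differ from the threshold rule only where the indicator equals one. Also, $\inf_{\mathcal M}F_t\le\mathrm{OPT}_b+tb$, which is the only property of the benchmark that we use. Thus (2) gives

$$L(\pi_{m_t,t},m_t)+t\big(B(\pi_{m_t,t})-b\big)\le\mathrm{OPT}_b+R_t+C/n.\tag{4}$$

At price $\Lambda$, never deferring is optimal, so

$$L(0,m_\Lambda)=F_\Lambda(m_\Lambda)\le\mathrm{OPT}_b+\Lambda b+C/n.\tag{5}$$

Work on the event above and suppose that $2\zeta\le b<1$. The linear program is feasible and, by duality, its value is

$$\sup_{t\ge0}\ \min_{(\pi,m)\in\mathcal C}\big[\hat L(\pi,m)+t(\hat B(\pi)-b+2\zeta)\big].$$

For $t\le\Lambda$, use (4) at the nearest point of $T$. For $t>\Lambda$, use (5) and $\hat B(0)=0$. In both cases, the minimum is at most $\mathrm{OPT}_b+\max_{t\in T}R_t+C\zeta$. The same bound on $\hat L(\hat Q)$ follows from (4) with $t=0$ if $b=1$, and from (5) if $b<2\zeta$. Since the loss is bounded,

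$$\mathbb EL(\hat Q)-\mathrm{OPT}_b\le\mathbb E\max_{t\in T}R_t+C\varepsilon_n.\tag{6}$$

*Part (i).* For $\tau\ge1/n$, splitting at $|D_t|=\tau$ and using (2) gives $R_t\le C\tau^q+\mathrm{MSE}/\tau$. Take $\tau=\max\{1/n,\mathrm{MSE}^{1/(q+1)}\}$.

*Part (ii).* Put $\delta=n^{-\beta/(2\beta+d)}$. We may assume that $n$ is large, so that $n_0\asymp\delta^{-2}$. Extend the first half of the sample to an infinite i.i.d. sequence and use its first $n_0$ points in each cell. By a Chernoff bound, this changes the estimator with probability at most $G^de^{-cn_0}\le C/n$. The fits in different cells are now independent.

Rescale a cell to the unit cube and take a polynomial basis that is orthonormal for Lebesgue measure. The population Gram matrix dominates $\lambda^{-2}I$. By entrywise Hoeffding bounds, the empirical one dominates $\lambda^{-2}I/2$ except with probability $Ce^{-cn_0}$.

On that event, $\hat\Delta(u,x)$ is a weighted sum of the responses. The weights depend only on the features, have magnitude at most $C/n_0$, and reproduce polynomials. Taylor's theorem then bounds the conditional bias by $CG^{-\beta}\le C\delta$. By Hoeffding's inequality, for each fixed $(u,x)$,

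$$\Pr\big(|\hat\Delta(u,x)-\Delta(u,x)|\ge\tau\big)\le Ce^{-c\tau^2/\delta^2}\qquad\text{for }0\le\tau\le2\Lambda.$$

Here the failure probability $Ce^{-cn_0}$ has been absorbed, which is possible because $\tau$ is bounded. Since $|D_t|\le2\Lambda$, (3) gives $\mathbb ER_t\le C\delta^q$.

It remains to take the maximum over $t$. Let $R_t'$ be the part of $R_t$ where $|D_t|\le\delta\log n$. The tail bound gives $\mathbb E\sum_{t\in T}(R_t-R_t')\le C/n$. Each $R_t'$ is a sum of independent cell contributions in $[0,w]$, where $w=\lambda G^{-d}\delta\log n$. Using $e^z\le1+2z$ on $[0,1]$, we get $\mathbb Ee^{R_t'/w}\le e^{2\mathbb ER_t'/w}$. Jensen's inequality now yields

$$\mathbb E\max_{t\in T}R_t'\le2\max_{t\in T}\mathbb ER_t'+w\log|T|\le C\delta^q+Cn^{-(\beta+d)/(2\beta+d)}\log^2n.$$

The last term is at most $Cn^{-1/2}$. Substituting in (6) completes the proof. $\square$

### Proof of Theorem 4

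We keep $\delta=n^{-\beta/(2\beta+d)}$ and start with a version of the usual hypercube argument.

**Lemma 8.** *Let $x$ be uniform on $[0,1]^d$, and fix $P(y\mid x)$ and a function $H_0$. Suppose that each $H$ with $\|H-H_0\|_\infty\le1/8$ is the expert loss of a distribution $P_H$ with this law of $(x,y)$, and that $\mathrm{KL}(P_H\|P_{H'})\le C\int(H-H')^2$. Then there is $c_1>0$ with the following property.*

*For any cube $S\subseteq[0,1]^d$ of volume $\mu\ge n^{-d/(2\beta+d)}$, put $\Gamma=c_1\delta\mu$. There is a random $(\beta,1)$-Hölder function $f$ supported on $S$, with $|f|\le1/8$ and $\mathbb E\int\min\{f,0\}=-\Gamma/2$, such that every learner trained on $P_{H_0+f}$ satisfies*

$$\mathbb EL_{H_0+f}(\hat Q)\ge\mathbb EL_{H_0}(\hat Q)-\Gamma/16.$$

*Proof.* Divide $S$ into equal cubes with side between $\frac12n^{-1/(2\beta+d)}$ and $n^{-1/(2\beta+d)}$. On each, place a rescaled copy $\varphi_i$ of a fixed smooth bump with values in $[0,1]$. Let $f=\theta\delta\sum_i\sigma_i\varphi_i$, with independent uniform signs $\sigma_i$, and let $\Gamma=\theta\delta\sum_i\int\varphi_i$.

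For a small constant $\theta$, the function $f$ has the stated regularity and size. Flipping one sign changes the law of the sample by at most $C\theta^2$ in KL divergence, and hence by at most $1/8$ in total variation. The learner's deferral probability $\bar\pi(x)\in[0,1]$ therefore satisfies $\mathbb E[\sigma_i\bar\pi(x)]\ge-1/16$. Finally, $L_{H_0+f}(\hat Q)-L_{H_0}(\hat Q)=\int\bar\pi f$. $\square$

*The labels and the experts.* Let $r_0$ be a small constant depending on $d$. Choose disjoint balls of radius $2r_0$ in $[0,1]^d$, with centers $x_\pm$ and total volume at most $1/32$. Let $\psi_\pm$ be smooth $[0,1]$-valued translates of one another, supported on these balls and equal to one on the concentric balls $O_\pm$ of radius $r_0$.

Let $y=\pm1$ with probability $\psi_\pm(x)$, and $y=0$ otherwise. With $\psi=\psi_++\psi_-$, we have $A(0,x)=\psi(x)$ and $A^*(x)\le1/2$, and the functions $A(u,\cdot)$ are uniformly smooth.

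With probability $w(x)$, the expert predicts a uniform element of $\{-3,3\}$, which has conditional loss in $[3,10]$. Otherwise, the expert predicts an independent draw from $P(y\mid x)$, which has conditional loss at most $1/2$. Every $H$ with values in $[3/4,17/8]$ is obtained with $w(x)\in[1/40,5/6]$, and $w$ is Lipschitz in $H$. Thus, for any $H_0$ with values in $[7/8,2]$, Lemma 8 applies and Assumption 2 holds with $\gamma=1/4$.

Every shift with $|s|>1/4$ has loss at least $1/32\ge\int\psi$ under any policy, because of the region where $\psi=0$.

*The nonparametric term.* If this term exceeds $\sqrt{p/n}$, then $2(q-1)\beta<d$. Assume this inequality and take $\mathcal M=\{0\}$.

Let $\chi$ be smooth on $(0,\infty)$, equal to $z_+^\beta$ for $z\le1/4$ and to one for $z\ge1/2$, with $z^\beta\le\chi(z)\le1$ on $[0,1]$. For $\rho\le r_0/2$, put

$$H_0(x)=1+\chi\big((\|x-x_\pm\|_2^2-\rho^2)/r_0^2\big)\ \text{ on }O_\pm,\qquad H_0=2\ \text{ elsewhere}.$$

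Its Hölder norm is bounded independently of $\rho$. Let $S$ be the cube inscribed in the ball of radius $\rho$ around $x_+$, and let $\mu$ be its volume. For $\tau<1$,

$$P(H_0-1\le\tau)\le C_d\big(\mu+r_0^d\tau^{d/(2\beta)}\big)\le C_d\big(\mu+r_0^d\tau^{q-1}\big),$$

where $C_d$ depends only on $d$. We fix $r_0$ so that $9C_dr_0^d\le1/4$.

Let $|s|\le1/4$. Symmetry and convexity give $\mathbb EA(s,x)\ge\int\psi+|s|^q/2$. Also, $A(s,x)\le1+3|s|$. Therefore, for every $\pi$,

$$L_{H_0}(\pi,s)\ge\mathbb EA(s,x)-3|s|\,P(H_0-1\le3|s|)\ge\int\psi+|s|^q/4-3C_d\mu|s|.$$

By considering $z\le\eta$ and $z>\eta$ separately, one sees that

$$z^q/4-az\ge-a\eta\quad\text{for all }z\ge0,\qquad\text{whenever }0\le a\le\eta^{q-1}/4.\tag{7}$$

Take $\eta=c_1\delta/(24C_d)$ and $\mu=c\,\delta^{q-1}$. Choose $c$ small enough that (7) applies with $a=3C_d\mu$, that $\mu\le b$, and that $\rho\le r_0/2$. Since $(q-1)\beta<d$, the volume condition in Lemma 8 holds for large $n$.

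Every system now has $L_{H_0}\ge\int\psi-\Gamma/8$, so the learner's expected loss is at least $\int\psi-3\Gamma/16$. On the other hand, $A(0,x)=H_0(x)$ on $S$. The zero model with the feasible policy $\mathbf 1\{f<0\}$ thus has expected loss $\int\psi-\Gamma/2$. The average excess is at least $5\Gamma/16\ge c\,\delta^q$.

*The parametric term.* Let $y=0$ and $h=3$. Divide the cube into $2p$ sets $S_i^\pm$ of equal volume. Let $\xi(x)$ equal $1$ on half of each set and $-1$ on the other half. For $\sigma\in\{\pm\}^p$, let $m_\sigma=\xi$ on $\bigcup_iS_i^{\sigma_i}$ and $m_\sigma=0$ elsewhere. Under $P_\omega$, the density is $1-\theta$ on $\bigcup_iS_i^{\omega_i}$ and $1+\theta$ elsewhere, where $\theta\le1/2$.

Neither shifting nor deferring helps. For $|s|\le2$, the expert is never better, and symmetry and convexity favor $s=0$. For $|s|>2$, the loss is at least one. The excess of any pair based on $m_\sigma$ is therefore at least $\theta/p$ times the Hamming distance between $\sigma$ and $\omega$.

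Sample laws that differ in one coordinate have KL divergence at most $Cn\theta^2/p$. For $\theta=c\sqrt{p/n}$, their total variation distance is at most $1/2$. By Assouad's lemma (Tsybakov, 2009), the expected Hamming distance is then at least $p/4$ for some $\omega$, which gives excess $\theta/4$. We use whichever of the two constructions has the larger rate. $\square$

### Proof of Proposition 5

*(i)* Use the nonparametric construction above with a constant $\mu\le b$, which requires no restriction on $\beta$. Since $A(0,x)\le H_0(x)$, every unshifted system has $L_{H_0}\ge\int\psi$. The average excess is at least $7\Gamma/16\ge c\delta$.

*(ii)* Rescale $\psi_-$ so that $\omega:=\int\psi_-=\int\psi_+-b$. Take a smooth $H_0$ with values in $[7/8,2]$, equal to $2$ outside $O_+$ and to $7/8$ on a smaller concentric ball $O$. Let $b\le1/512$ be small enough that $O$ has volume at least $2b$ and contains a cube $S$ of volume $b$.

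For $|s|\le1/4$, deferring gains nothing outside $O_+$ and at most $|1-s|^q-7/8$ inside it. Moreover, $\mathbb EA(s,x)\ge2\omega+b|1-s|^q+|s|^q/2$. Hence $B(\pi)\le b$ implies

$$L_{H_0}(\pi,s)\ge2\omega+|s|^q/2+b\min\{|1-s|^q,7/8\}\ge V:=2\omega+7b/8.$$

The last step uses $|1-s|^q\ge7/8$ if $|s|\le1/16$, and $|s|^q/2\ge b$ otherwise. Shifts with $|s|>1/4$ have loss at least $\int\psi\ge V$.

By Lemma 8, the learner's expected loss is at least $V-1/n-\Gamma/16$. The benchmark can defer on $\{f<0\}$ and spend its remaining budget in $O\setminus S$, which gives expected loss $V-\Gamma/2$. The difference is at least $c\delta$.

*(iii)* Let $y$ be a uniform sign. Let $h=-y$ with probability $2^{-q}H(x)$, and $h=y$ otherwise. With $H_0=1$, every system has $L_{H_0}\ge1$. Apply Lemma 8 with $\mu=b$. The policy $\mathbf 1\{f<0\}$ has expected loss $1-\Gamma/2$, so the average excess is at least $7\Gamma/16$. $\square$

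### Proof of Theorem 6

**Lemma 9.** *There are absolute constants $C,C_1\ge1$ such that, for each integer $j\ge6$, some polynomial $f_j(z)=\sum_{i\le j}\alpha_iz^i$ satisfies $\sum_i|\alpha_i|\le C_1^j$ and*

$$0\le z_+-f_j(z)\le C|z|(1+j|z|)^{-5}\qquad\text{for }|z|\le1.$$

*Proof.* Let $l$ be the largest odd integer with $6l\le j$, so that $l\ge j/18$. Let $T_l$ be the Chebyshev polynomial, and put

$$W(z)=(T_l(z)/z)^6,\qquad w(z)=\int_{-1}^zW\Big/\int_{-1}^1W,\qquad f_j(z)=z\,w(z).$$

Since $|T_l(z)|=|\sin(l\arcsin z)|$, we have $W(z)\le z^{-6}$ on $[-1,1]$ and $W(z)\ge(2l/\pi)^6$ for $|z|\le1/l$. Thus $w\in[0,1]$ and $|w(z)-\mathbf 1\{z>0\}|\le C(l|z|)^{-5}$, which gives the two inequalities. The Chebyshev recurrence bounds the sum of the absolute coefficients of $T_l$ by $3^l$, which gives the coefficient bound. $\square$

*Upper bound.* Divide all losses by $\Lambda$. Put

$$j=\Big\lfloor\frac{k_n}{20\log(2C_1)}\Big\rfloor,\qquad r=3\sqrt{k_n/k}.$$

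The claim is trivial if $k$ or $n$ is bounded by a constant, so assume that $j\ge6$ and $n$ is large. Then $\delta:=2r/j\asymp(k\,k_n)^{-1/2}$.

Fix a model $m$ and an instance $x$, and write $D=D_{m,0}(x)$. The $k$ observed values of $\ell(m(x),y)-\ell(h,y)$ lie in $[-1,1]$ and have mean $D$. Form a pilot group of size $\lfloor k/2\rfloor\ge k/3$ and $j$ further disjoint groups of size $\lfloor k/(2j)\rfloor\ge k/(4j)$. Denote their means by $Z_0,Z_1,\dots,Z_j$, and define

$$Y=\begin{cases}Z_1&\text{if }Z_0>r,\\[2pt] 0&\text{if }Z_0<-r,\\[2pt] 2r\sum_i\alpha_i\prod_{l=1}^i\big(Z_l/(2r)\big)&\text{otherwise.}\end{cases}$$

Put $z=D/(2r)$. Given $x$, the third expression is independent of $Z_0$ and has mean $2rf_j(z)$. Since $\mathbb E(Z_l/(2r))^2\le z^2+1$ for $l\ge1$, its $L_2$ norm is at most

$$2rC_1^j(1+z^2)^{j/2}\le2r\,n^{\max\{1,z^2\}/20}.$$

If $k\le\log n$, then $r=3$, so the third case always occurs and $|z|\le1$.

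If $k>\log n$, use Hoeffding's bound $e^{-k\tau^2/6}$ for a one-sided deviation $\tau$ of $Z_0$. The first case with $D\le0$, and the second case with $D\ge0$, each have probability at most $n^{-3/2}$. When $|z|>1$, the third case has probability at most $n^{-3z^2/2}$.

Combining these facts with Lemma 9, we obtain

$$-C/n\le D_+-\mathbb E[Y\mid x]\le C|D|(1+|D|/\delta)^{-5}+C/n,\qquad \mathbb E[Y^2\mid x]\le1+4r^2n^{1/10}.$$

Let $\Phi(m)=\mathbb E[\ell(m(x),y)-Y]$. Since $F_0(m)=\mathbb E[\ell(m(x),y)-D_+]$, every model satisfies $F_0(m)\le\Phi(m)+C/n$. For the model $m_0$ in (2), applying (3) at scale $\max\{\delta,1/n\}$ gives

$$\Phi(m_0)\le\inf_{\mathcal M}F_0+C\delta^q+C/n.$$

Estimate each $\Phi(m)$ by the median of the means of $\lceil8\log(n|\mathcal M_n^+|)\rceil$ equal blocks of instances. By the Chebyshev and Hoeffding inequalities, with probability at least $1-1/n$, all estimates for $m\in\mathcal M_n^+$ have error at most $C(1+rn^{1/20})\varepsilon_n$. Their minimizer therefore satisfies

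$$\mathbb E\,\mathcal E(\hat m)\le C\delta^q+C(1+rn^{1/20})\varepsilon_n.$$

If $k\ge n^{1/8}$, then $rn^{1/20}\le C$. Otherwise, $\log N\le\sqrt n$ gives $rn^{1/20}\varepsilon_n\le Cn^{-1/5}$, while $\delta^q\ge c\,n^{-1/8}/\log n$. The upper bound follows in both cases.

*Lower bound.* The parametric construction in Theorem 4 applies unchanged, since its annotations are deterministic. For the other term, let $x$ be uniform on $[0,1]$, and let $I_1,I_2$ be disjoint intervals of length $\mu\le1/4$. Outside them, let $y=0$ and $h=1$. Inside them, let $y=1$.

Take $\mathcal M=\{m_1,m_2\}$, where $m_i$ is the indicator of $I_{3-i}$. Thus $m_i$ has loss one on $I_i$ and zero elsewhere. With $\bar s=\min\{|s|,1\}$, we have

$$F_0(m_i+s)\ge\bar s^{\,q}/2+\int_{I_i}\min\{1-2\bar s,H\}\ge F_0(m_i)+\bar s^{\,q}/2-2\mu\bar s.\tag{8}$$

Now put $j=\min\{k,\lceil4\log n\rceil\}$ and $\rho=\sqrt{j/(16k)}$. On the two intervals, let $h\in\{1,1+2^{1/q}\}$, so that the expert loss is $1+\xi$ for a sign $\xi$. Give $\xi$ conditional mean $\rho z(x)$, with $|z(x)|\le1$. Then $H\ge3/4$ and $A^*=0$.

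We use the following consequence of Bernstein's theorem on approximating $|z|$ (Cai and Low, 2011, Lemma 1). For every $j\ge1$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $j$ moments and

$$\int|z|\,d\nu_1-\int|z|\,d\nu_0\ge c/j.$$

Divide each interval into $M$ equal cells, and draw one value of $z$ independently for each cell. Under hypothesis $i$, use $\nu_1$ on $I_i$ and $\nu_0$ on the other interval. Since $\min\{1,H\}=1+\rho(z-|z|)/2$, as $M\to\infty$ the difference $F_0(m_{3-i})-F_0(m_i)$ converges in mean to $\mu\delta'$, where

$$c(jk)^{-1/2}\le\delta'\le1/8.$$

Given $z$, the $k$ signs of an instance have density $\prod_l(1+\rho z\xi_l)$ relative to uniform signs. Expand the product, and use moment matching and the orthogonality of distinct products of signs. The squared $L_2$ distance between the two mixture densities is at most

$$4\sum_{l>j}\binom kl\rho^{2l}\le4\sum_{l>j}(e/16)^l\le4^{1-j},$$

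and it is zero if $j=k$. Their total variation distance is thus at most $1/(4n)$.

The probability that two sampled instances share a cell tends to zero as $M\to\infty$. Hence the two laws of the data have total variation distance at most $1/4+o(1)$. Any learner therefore picks a shift of $m_{3-i}$ under hypothesis $i$ with average probability at least $3/8-o(1)$.

Take $\eta=\delta'/16$ and $\mu=\eta^{q-1}/8$. By (7) and (8), shifting gains at most $\mu\delta'/8$. The average excess is therefore at least $\mu\delta'/4-o(1)$, which is at least $c(k\,k_n)^{-q/2}$ for large $M$. $\square$

### Proof of Proposition 7

Fix $m\in\mathcal M$, and write $D=D_{m,0}$ and $\delta=k^{-1/2}$. By assumption, $2F_0(m)-F_0(m+v)-F_0(m-v)\le2\mathcal E(m)$ for $v\in[-1,1]^J$. Thus (1), together with the trivial bound for $\tau>\kappa/4$, gives

$$P(|D|\le\tau)\le C\big(\tau^{q-1}+\mathcal E(m)/\tau\big)\qquad\text{for all }\tau>0.\tag{9}$$

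Let $\bar F=\mathbb E\hat F$, and let $Z$ be the mean of the $k$ loss differences at an instance. Then $F_0(m)-\bar F(m)=\frac12\mathbb E(|Z|-|D|)\ge0$. Integrating Hoeffding's bound yields

$$F_0(m)-\bar F(m)\le\mathbb E(|Z-D|-|D|)_+\le C\delta\,\mathbb Ee^{-cD^2/\delta^2}\le C\delta\sum_{i\ge0}2^{-5i}P(|D|\le2^i\delta).$$

For any $a\ge1$, applying (9) with $\tau=a2^i\delta$ bounds the last expression by $C(a\delta^q+\mathcal E(m)/a)$. Taking $a$ to be a large constant gives

$$0\le F_0(m)-\bar F(m)\le C\delta^q+\mathcal E(m)/2.$$

It follows that $\mathcal E(\hat m)\le C\delta^q+4\sup_{\mathcal M}|\hat F-\bar F|$. By Hoeffding's inequality on $\mathcal M_n$ and the Lipschitz property of the loss, the expected supremum is at most $C\varepsilon_n$.

For tightness, use the two models from the proof of Theorem 6, with $\mu=(\delta/8)^{q-1}/4$. On $I_1$, let the expert loss be $1+\xi$ for a uniform sign $\xi$. On $I_2$, let it equal $1-\delta/4$. Then $F_0(m_1)=\mu$ and $F_0(m_2)=\mu(1-\delta/4)$.

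The first inequality in (8), applied separately for $\bar s\le\delta/8$ and $\bar s>\delta/8$, shows that no shifted model beats $m_2$.

The mean $\bar\xi$ of $k$ uniform signs satisfies $\mathbb E|\bar\xi|\ge(\mathbb E\bar\xi^2)^{3/2}/(\mathbb E\bar\xi^4)^{1/2}\ge\delta/\sqrt3$. Hence

$$\bar F(m_1)\le\mu\big(1-\delta/(2\sqrt3)\big)<\mu(1-\delta/4)=\bar F(m_2).$$

By the law of large numbers, $\hat m=m_1$ with probability tending to one, and $\mathcal E(m_1)=\mu\delta/4\ge c\,k^{-q/2}$. $\square$
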